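# A Lower Bound for Finite Population Estimation with Networks Trained on the Sample Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liang and Kuk (2004) estimate a finite population mean by training a neural network on the sample and summing its predictions over the unsampled units. We determine, up to logarithmic factors, how much is gained by letting the training see the auxiliary values of those units. The regression function is a tanh network with $p$ inputs and output weights of bounded absolute sum, and the disturbances are Student $t$ or normal. The sampled inputs are uniform on a cube, and the unsampled inputs have an unknown density within a fixed distance of the uniform one. Let the sampling fraction be fixed and at most $1/2$, and let the number of hidden units be unrestricted. Over all methods of training on the sample alone, the minimax mean squared error then has order $n^{-1}$ for $p\le2$, $n^{-4/5}$ for $p=3$ and $n^{-(p+2)/(2p+1)}$ for $p\ge4$, up to logarithms. A prior chosen from the auxiliary values of the whole population attains $n^{-1}$ for every $p$. We also find how the rate depends on the number of hidden units, the population size and the departure from simple random sampling.

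**KEY WORDS:** Bayesian neural network; Bias-variance trade-off; Finite population; Ignorable design; Minimax lower bound; Prediction.

## 1. INTRODUCTION

Model-based survey estimation starts from a relationship

$$y_t=g(x_t)+\epsilon_t,\qquad t=1,\dots,N. \tag{1}$$

The list of auxiliary vectors $x_1,\dots,x_N$, which we call the frame, is known. The survey variable is observed only in the sample $D=\{(x_1,y_1),\dots,(x_n,y_n)\}$. Given a fitted function $\hat g$, the population mean $\bar Y$ is estimated by

$$\hat Y=N^{-1}\Big\{\sum_{t=1}^n y_t+\sum_{t=n+1}^N\hat g(x_t)\Big\}. \tag{2}$$

We call (2) *frame-blind* if $\hat g$ is computed from $D$ alone. The frame is then used for prediction but not for training.

Dorfman (1992) takes $\hat g$ to be a kernel smoother, and Liang and Kuk (2004) take the posterior mean of a Bayesian neural network (BNN). Both estimators are frame-blind. Liang and Kuk assess the mean squared error as $(1-f)\operatorname{var}(\epsilon_t)/n$, where $f=n/N$, and state that their assessment applies under any ignorable design if the model holds. They close by asking how the known auxiliary information might be used in training.

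It is well understood that a particular fit may pass its slow convergence on to (2); see An, Dagdoug, Haziza and Tillé (2026) for a recent account. This leaves open whether a better fit would avoid the problem, and sometimes one does. Undersmoothing can restore the parametric rate for smooth functions (Goldstein and Messer 1992). On a ball of a reproducing kernel Hilbert space, kernel ridge regression is frame-blind and yields the minimax linear weights for every frame (Hirshberg, Maleki and Zubizarreta 2019; Kallus 2020).

There are also negative results. Abadie and Imbens (2006) show that one frame-blind method, nearest neighbour matching, is in general not root-$n$ consistent. Robins and Ritov (1997) show that estimators which ignore the selection probabilities fail when $g$ is unrestricted, and Ritov, Bickel, Gamst and Kleijn (2014) develop the consequences for Bayesian methods. Closest to our question, Bickel and Ritov (2003) show that a rate-optimal function estimate cannot be efficient for too large a family of functionals at once. Closest to our method, Derumigny and Schmidt-Hieber (2023) use change of expectation inequalities to prove that bias-variance trade-offs are unavoidable. None of these gives the best possible rate of (2) over a class of networks.

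In this paper we find that rate, up to logarithms, for the model of section 2.1. The lower bound places no condition on $\hat g$, which may be nonlinear, undersmoothed or even inconsistent. Yet the class is small enough that the rate $n^{-1}$ is attainable without the selection probabilities, once training may use the frame. For $p\ge4$, a fixed sampling fraction and a range of network sizes, the factor lost by frame-blind training is, up to logarithms, the number of hidden units.

Section 2 gives the model and the theorems. Sections 3 and 4 work out their consequences for networks of unrestricted and restricted size. Section 5 discusses their scope. The proofs are in the Appendix.

## 2. FINITE POPULATION ESTIMATION WITH AND WITHOUT THE FRAME

### 2.1 Network Models and Sampling Designs

Let $\Omega=[-1/2,1/2]^p$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the norm of $L^1(\Omega)$. Fix $B>0$, and let $\mathcal G_M$ consist of the networks

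$$g(x)=\alpha_0+\sum_{i=1}^p\alpha_ix^{(i)}+\sum_{j=1}^M\beta_j\tanh(\gamma_j\cdot x+\gamma_{j0}),\qquad \sum_{i=0}^p|\alpha_i|+\sum_{j=1}^M|\beta_j|\le B. \tag{3}$$

This is the architecture of Liang and Kuk, with a bound on the output weights as in Barron (1993). We allow $M=\infty$, meaning any finite number of hidden units. Let $\mathcal A$ consist of the constant $1$, the coordinates $x^{(i)}$ and all functions $\tanh(\gamma\cdot x+\gamma_0)$.

The disturbances are independent of one another and of the auxiliary vectors. We assume $\epsilon_t/\sigma\sim t(\nu)$ with $2<\nu\le\infty$, where $\nu=\infty$ is the normal case, and put $V=\operatorname{var}(\epsilon_t)$.

The auxiliary vectors are independent. The sampled ones are uniform on $\Omega$. The unsampled ones have an unknown density in

$$\mathcal Q_\eta=\Big\{q:\ \int_\Omega q=1,\ \ |q-1|\le\eta\Big\},\qquad 0<\eta\le1/2.$$

This describes an ignorable design. Indeed, draw $N$ vectors from the density $f+(1-f)q$, select each with probability $f/\{f+(1-f)q(x)\}$, and condition on the sample size being $n$. The selection probabilities lie between $f/(1+\eta)$ and $f/(1-\eta)$, and $q=1$ gives simple random sampling. As in Liang and Kuk, the estimator is not supplied with these probabilities.

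Throughout, $n\ge3$, $N\ge2n$ and $\ell=\log n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p,B,\nu,\sigma$ and may change from line to line.

### 2.2 Minimax Mean Squared Errors

Define

$$R_{\rm blind}=\inf_{\hat g}\ \sup_{g\in\mathcal G_M,\ q\in\mathcal Q_\eta}E(\hat Y-\bar Y)^2 .$$

The infimum is over all jointly measurable fits computed from $D$ and, possibly, independent random numbers. A fit may depend on $n,N,M,\eta,B,\nu,\sigma$ and need not be a network. In particular, every BNN whose prior does not depend on the frame is covered, whether it is computed exactly or by Markov chain Monte Carlo.

Let $R_{\rm frame}$ be the same quantity with the infimum taken over all estimators based on $D$ and the frame.

#### 2.2.1 Training on the Sample Alone

Put $\rho=\min(\rho_1,\rho_2,\rho_3,\rho_4)$, where

$$\begin{aligned}
\rho_1&=\eta^2(\eta^2nN)^{-2/(p+2)}, &\qquad \rho_2&=\eta^2(\eta^2n^{p+1}N)^{-1/(2p+1)},\\
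\rho_3&=\eta^2M/n, & \rho_4&=(\eta^2M^2/n)(\eta^2M^2N)^{-1/(p+1)}.
\end{aligned} \tag{4}$$

When $M=\infty$, terms involving $M$ are omitted, here and below.

**Theorem 2.1** *Under the model of section 2.1:*

(a) $R_{\rm blind}\ge c\,(n^{-1}+\rho\,\ell^{-2})$.

(b) $R_{\rm blind}\le C\{n^{-1}+\min(\rho_1,\ \rho_2\ell^{1/2},\ \rho_3\ell,\ \rho_4\ell^2)\}\le C(n^{-1}+\rho\,\ell^2)$.

The proof starts from an identity. For a frame-blind fit, put $e=\hat g-g$ and $N_u=N-n$. Conditioning on $\hat g$ gives

$$E(\hat Y-\bar Y)^2=\frac{N_u(N_u-1)}{N^2}E_g\langle e,q\rangle^2+\frac{N_u}{N^2}\big\{E_g\langle e^2,q\rangle+V\big\}. \tag{5}$$

The law of $e$ does not depend on $q$. Hence $q$ can follow the sign of the bias of $\hat g$, and the first term forces that bias to be small in $L^1$. The second term limits how much variance can be spent on removing it.

At resolution $h$, the integrated variance has order $1/(nh^p)$. The least squared $L^1$ bias compatible with this turns out to be, up to logarithms, $b(h)=\min_jb_j(h)$, where

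$$b_1(h)=h^2,\qquad b_2(h)=(h/n)^{1/2},\qquad b_3(h)=M/n,\qquad b_4(h)=M^2h/n .$$

The rates (4) balance the two terms: for each $j$ there is a unique $h_j>0$ with

$$\eta^2b_j(h_j)=\frac1{nNh_j^p}=\rho_j. \tag{6}$$

#### 2.2.2 Training with the Frame

Choose $a_1,\dots,a_m\in\mathcal A$ so that every $a\in\mathcal A$ is within $1/n$ of some $a_j$ at all $N$ points of the frame. This is possible because the members of $\mathcal A$ are bounded by 1. For a probability vector $\lambda$, consider the working model

$$g=\sum_{j=1}^m\beta_ja_j,\qquad \beta_j\sim N(0,\lambda_j),\qquad \epsilon_t\sim N(0,1),$$

with all these variables independent. Select the $\lambda$ that maximizes the posterior variance of $N_u^{-1}\sum_{t>n}g(x_t)$. This variance depends on the frame but not on the responses. Let $\hat Y_F$ be (2) with $\hat g$ the resulting posterior mean.

**Theorem 2.2** *Under the model of section 2.1:*

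(a) $E(\hat Y_F-\bar Y)^2\le C_0\,p\,(B^2+V)/n$ *for all $g\in\mathcal G_\infty$ and $q\in\mathcal Q_\eta$, where $C_0$ is an absolute constant.*

(b) $c/n\le R_{\rm frame}\le C/n$.

This theorem serves as the benchmark, and its idea is not new. The weights implicit in $\hat Y_F$ are minimax linear weights of the kind studied by Donoho (1994), Kallus (2020) and Hirshberg and Wager (2021), written here as a posterior mean. Ray and van der Vaart (2020) use priors that depend on estimated selection probabilities for a similar purpose.

## 3. FIRST CASE STUDY: NETWORKS OF UNRESTRICTED SIZE

Let $M=\infty$, and keep $\eta$ and $f\le1/2$ fixed as $n\to\infty$. Then $\rho_1\asymp n^{-4/(p+2)}$ and $\rho_2\asymp n^{-(p+2)/(2p+1)}$. The first is smaller for $p<4$, and the orders agree at $p=4$. Theorems 2.1 and 2.2 give Table 1.

**Table 1**
Orders for $M=\infty$ and fixed $f,\eta$. Rows after the first hold up to logarithms.

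| $p$ | $R_{\rm blind}$ | $R_{\rm blind}/R_{\rm frame}$ |
|---|---|---|
| $1,2$ | $n^{-1}$ | $1$ |
| $3$ | $n^{-4/5}$ | $n^{1/5}$ |
| $p\ge4$ | $n^{-(p+2)/(2p+1)}$ | $n^{(p-1)/(2p+1)}$ |

Thus a frame-blind estimator can have mean squared error uniformly of order $1/n$ exactly when $p\le2$. As $p$ grows, the exponent of the loss tends to $1/2$.

A very large population removes the loss, because more of the variance of $\hat g$ is averaged out. If $N\asymp n^\kappa$ with $\kappa>1$ and $\eta$ is fixed, then $R_{\rm blind}=O(1/n)$ if and only if $\kappa\ge p/2$.

A small departure from simple random sampling is enough to create the loss. Let $f$ be fixed, $p\ge3$ and $\eta=n^{-\zeta}$ with $\zeta>0$. Then

$$n\rho_1\asymp n^{(p-2-2p\zeta)/(p+2)},\qquad n\rho_2\asymp n^{(p-1-4p\zeta)/(2p+1)}.$$

So $nR_{\rm blind}$ is bounded if $\zeta>(p-1)/(4p)$ and diverges if $\zeta<(p-1)/(4p)$. In both cases all selection probabilities converge to $f$.

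## 4. SECOND CASE STUDY: NETWORKS OF RESTRICTED SIZE

Again fix $\eta$ and $f\le1/2$, and now let $M$ vary with $n$. Table 2 follows from (4).

**Table 2**
Gain from the frame for $p\ge4$ and fixed $f,\eta$, up to logarithms.

| Number of hidden units | $R_{\rm blind}/R_{\rm frame}$ |
|---|---|
| $M\le n^{1/(2p)}$ | $1$ |
| $n^{1/(2p)}\le M\le n^{1/(p-1)}$ | $(M^{2p}/n)^{1/(p+1)}$ |
| $n^{1/(p-1)}\le M\le n^{(p-1)/(2p+1)}$ | $M$ |
| $M\ge n^{(p-1)/(2p+1)}$ | $n^{(p-1)/(2p+1)}$ |

In the third row, $R_{\rm blind}$ has order $M/n$ up to logarithms. By (15) below, the entire function $g$ can be estimated with integrated mean squared error $O(M\ell/n)$. For a frame-blind method, estimating the population mean is then essentially as hard as estimating the whole regression function.

With $p=10$, one of the dimensions used by Liang and Kuk, this row covers $n^{1/9}\le M\le n^{3/7}$. Such networks are asymptotically far smaller than the $n/10$ connections that they recommend.

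## 5. DISCUSSION

In the model studied here, with fixed $f$ and $\eta$ and at least three auxiliary variables, a mean squared error of order $1/n$ cannot hold uniformly over $\mathcal G_\infty$ and $\mathcal Q_\eta$ for any frame-blind estimator. No change of prior, likelihood or fitting algorithm repairs this while training sees only $D$. Letting the prior depend on the frame does.

These results concern worst-case mean squared error. They do not contradict asymptotics at one fixed network, or the simulations of Liang and Kuk, which use simple random sampling. They also do not apply to estimators that are given the selection probabilities.

The upper bound in Theorem 2.1 uses the known distribution of the sampled inputs. The lower bound remains valid in any larger model where that distribution is unknown, but we do not claim that it is sharp there. The exact logarithmic factors are left open, and no claim is made about the cost of computing the estimators.

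## APPENDIX

We first record three standard tools.

**Formula A.1** (Change of expectation) If $|g-g_0|\le B$ on $\Omega$, then for any statistic $Z$, with $q$ held fixed,

$$|E_gZ-E_{g_0}Z|^2\le\big\{\exp(Cn\|g-g_0\|^2)-1\big\}E_{g_0}Z^2 .$$

Indeed, shifting the disturbance by $s$, with $|s|\le B$, gives a $\chi^2$ divergence of at most $Cs^2$. For the $t$ distribution this holds because the log density is Lipschitz. For the normal distribution the divergence is $e^{s^2/\sigma^2}-1$. One plus the divergence is multiplicative over independent observations, and the Cauchy-Schwarz inequality gives the formula.

**Formula A.2** (Median of means; see Lugosi and Mendelson 2019) Consider $n'$ independent copies of a variable with variance at most $v^2$. Let $0<\delta\le1/2$ and $\lceil8\log(1/\delta)\rceil\le n'$. The median of $\lceil8\log(1/\delta)\rceil$ block means is within $Cv\{\log(1/\delta)/n'\}^{1/2}$ of the expectation with probability at least $1-\delta$.

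**Formula A.3** (van der Vaart and Wellner 1996, section 2.6 and Theorem 2.14.1) The functions $\tanh(\gamma\cdot x+\gamma_0)$ form a VC-subgraph class of index $O(p)$. Hence, for every probability measure $P$ on $\Omega$ and $0<\varepsilon<1$, the set $\mathcal A$ has an $\varepsilon$-net in $L^2(P)$ of size at most $(C/\varepsilon)^{Cp}$. If $P_{n'}$ is the empirical measure of $n'$ independent draws from $P$ and $r$ is a fixed function with $|r|\le2$, then

$$E\sup_{a\in\mathcal A}|(P_{n'}-P)(ra)|^2\le Cp/n'.$$

The constants in A.2 and A.3 are absolute.

### Two Lemmas

The first lemma builds about $h^{-p}$ nearly orthogonal small networks. Systems of this kind are familiar from ridgelet analysis (Candès 1999) and from entropy bounds for networks (Siegel and Xu 2024).

**Lemma A.1** *Let $p\ge2$ and let $h>0$ be sufficiently small. There are $J\ge ch^{-p}$ functions $\psi_1,\dots,\psi_J$, each a combination of $p+2$ tanh units whose output weights have absolute sum 1, such that*

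$$ch\le\|\psi_l\|^2\le Ch,\qquad \frac1J\sum_l\psi_l(x)^2\le Ch,\qquad \sum_l\langle e,\psi_l\rangle^2\le Ch\|e\|^2 \tag{7}$$

*for all $l$, all $x\in\Omega$ and all $e\in L^2(\Omega)$.*

**Proof:** Put

$$\psi(s)=2^{-p-1}\sum_{r=0}^{p+1}(-1)^r\binom{p+1}{r}\tanh(s+r).$$

This is a multiple of the $p$th difference of the Schwartz function $\tanh s-\tanh(s+1)$, whose integral is not zero. Therefore $\psi$ is a nonzero Schwartz function, and $\psi(s)=\int\hat\psi(t)e^{its}dt$ with

$$|\hat\psi(t)|\le C\min(|t|,1)^p(1+|t|)^{-2}. \tag{8}$$

Let $U$ be an $h$-separated set of at least $ch^{1-p}$ unit vectors with first coordinate at least $1/2$. Then $U\cup(-U)$ is also $h$-separated. Our functions are

$$\psi_{u,j}(x)=\psi(u\cdot x/h-j),\qquad u\in U,\quad j\in\mathbb Z,\quad |j|\le1/(4h).$$

There is a fixed bounded interval on which $|\psi|\ge c$. Thus $|\psi_{u,j}|\ge c$ on a slab of width $ch$ contained in $\{|u\cdot x|\le1/3\}$. Since $\Omega$ contains the ball of radius $1/2$, we get $\|\psi_{u,j}\|^2\ge ch$. The second assertion in (7) holds because $\sup_s\sum_j\psi(s-j)^2<\infty$ and there are at least $1/(4h)$ values of $j$.

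The remaining assertions follow, the last one by duality, from

$$\Big\|\sum_{u,j}z_{u,j}\psi_{u,j}\Big\|^2\le Ch\sum_{u,j}z_{u,j}^2 . \tag{9}$$

To prove (9), put $P_{\pm u}(t)=\sum_jz_{u,j}e^{\mp ijt}$. The function on the left is

$$\sum_{u\in U}\sum_{\pm}\int_0^\infty\hat\psi(\pm t)P_{\pm u}(t)e^{\pm itu\cdot x/h}\,dt .$$

Bound the indicator of $\Omega$ by a constant times the standard normal density on $\mathbb R^p$, and integrate in $x$. For unit vectors, $|tv-t'v'|^2=(t-t')^2+tt'|v-v'|^2$. Hence the left side of (9) is at most

$$C\sum_{v,v'\in U\cup(-U)}\int_0^\infty\!\!\int_0^\infty|P_v(t)||P_{v'}(t')|\,H(v,t;v',t')\,dt\,dt',$$

where $H$ is the symmetric kernel

$$H=|\hat\psi(t)||\hat\psi(t')|\exp\Big\{-\frac{(t-t')^2+tt'|v-v'|^2}{2h^2}\Big\}.$$

The points $v'/h$ are 1-separated in $\mathbb R^p$, so

$$\sum_{v'}e^{-tt'|v-v'|^2/(2h^2)}\le C\{\min(t,1)\min(t',1)\}^{-p/2}.$$

With (8), this gives $\sum_{v'}\int_0^\infty H\,dt'\le Ch(1+t)^{-2}$. Now use $2|P_v(t)||P_{v'}(t')|\le|P_v(t)|^2+|P_{v'}(t')|^2$ and the symmetry of $H$. The left side of (9) is at most

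$$Ch\sum_v\int_0^\infty|P_v(t)|^2(1+t)^{-2}dt .$$

Parseval's identity on each period of $P_v$ yields (9). $\square$

The second lemma is the bias-variance trade-off behind Theorem 2.1(a).

**Lemma A.2** *There is a constant $c_0\in(0,1]$ such that the following holds for all sufficiently large $n$. Let $p\ge2$, $M\ge p+2$ and $n^{-1/2}\le h\le n^{-1/p}$. If a frame-blind fit satisfies*

$$W^2:=\sup_{g\in\mathcal G_M}E_g\|\hat g-g\|^2\le\frac{c_0}{nh^p},$$

*then $\sup_{g\in\mathcal G_M}\|E_g\hat g-g\|_1^2\ge c\,b(h)/\ell^2$.*

**Proof:** Set

$$k=\min\big\{\lfloor M/(p+2)\rfloor,\ \lceil(nh)^{1/2}\rceil\big\},\qquad \theta=\min\{B/k,\ (nh)^{-1/2}\}.$$

Draw indices $L_1,\dots,L_k$ uniformly from $\{1,\dots,J\}$ and signs $\xi_1,\dots,\xi_k$ uniformly from $\{-1,1\}$, all independently. Write $\mathbb E$ for expectation over these draws, and put

$$S=\sum_{j=1}^k\xi_j\psi_{L_j},\qquad g=\theta S,\qquad g_0=\theta\sum_{j<k}\xi_j\psi_{L_j}.$$

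Both $g$ and $g_0$ always belong to $\mathcal G_M$. By (7),

$$\mathbb E\langle g,S\rangle\ge c\,\theta kh. \tag{10}$$

We show that the mean of the fit captures only a small part of (10). By exchangeability,

$$\mathbb E\langle E_g\hat g,S\rangle=k\,\mathbb E\,\frac1{2J}\sum_{l=1}^J\big(E_{g_0+\theta\psi_l}Z_l-E_{g_0-\theta\psi_l}Z_l\big),\qquad Z_l=\langle\hat g-g_0,\psi_l\rangle .$$

Fix $g_0$. Since $n\theta^2h\le1$, Formula A.1 bounds the $l$th difference in absolute value by $C\theta(nh)^{1/2}(E_{g_0}Z_l^2)^{1/2}$. The reference function $g_0$ is the same for every $l$, so the last inequality in (7) gives

$$\frac1J\sum_l(E_{g_0}Z_l^2)^{1/2}\le\Big(\frac{ChW^2}{J}\Big)^{1/2}.$$

Consequently,

$$|\mathbb E\langle E_g\hat g,S\rangle|\le C\theta kh\,W(nh^p)^{1/2}\le Cc_0^{1/2}\theta kh .$$

For $c_0$ small enough, (10) now implies

$$\mathbb E\langle g-E_g\hat g,S\rangle\ge c\,\theta kh. \tag{11}$$

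It remains to pass to the $L^1$ norm. For each $x$, the variable $S(x)$ is a sum of $k$ independent centred variables, each bounded by 1 and of variance at most $Ch$. Let $T=C_1\ell\max\{1,(kh)^{1/2}\}$. For a large enough constant $C_1$, Bernstein's inequality shows that $|S(x)|>T$ has probability at most $n^{-2p-4}$.

We also have $|S|\le k$ and $\|E_g\hat g-g\|\le W\le n^p$. Split the inner product in (11) according to whether $|S|\le T$, and apply the Cauchy-Schwarz inequality where $|S|>T$. This gives

$$c\,\theta kh\le T\sup_{g\in\mathcal G_M}\|E_g\hat g-g\|_1+kn^{-2}.$$

Since $k\le2(nh)^{1/2}$ and $n^{-1/2}\le h\le1$, we have $\theta h\ge c/n$. The last term can therefore be absorbed for large $n$. Hence

$$\sup_{g\in\mathcal G_M}\|E_g\hat g-g\|_1^2\ge\frac{c\,\theta^2\min(kh,k^2h^2)}{\ell^2}\ge\frac c{\ell^2}\min\Big(\frac hk,\ h^2,\ \frac kn,\ \frac{k^2h}n\Big).$$

Finally, $c\min\{M,(nh)^{1/2}\}\le k\le2(nh)^{1/2}$, so each entry of the minimum is at least $c\,b(h)$. $\square$

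### Proof of Theorem 2.1

**Part (a).** Theorem 2.2(b), proved independently below, gives $R_{\rm blind}\ge R_{\rm frame}\ge c/n$. Since also $\rho\le\rho_1\le1$, we may assume that $n$ is large and $\rho\ge(p+2)/n$. Then $M\ge p+2$, because $\rho\le\rho_3$.

Let $h=(nN\rho)^{-1/p}$. By (6), $h\ge h_j$ for every $j$. The $b_j$ are nondecreasing, so $\eta^2b(h)\ge\rho$. In particular $h^2\ge1/n$, while $h^p\le1/N<1/n$. These inequalities force $p\ge3$ and place $h$ in the range of Lemma A.2.

Take a frame-blind fit whose maximal mean squared error $\Delta^2$ is finite, and write $\bar e=E_g\hat g-g$. Since $N_u\ge N/2$ and $N_u\ge3$, identity (5) gives

$$E_g\|\hat g-g\|^2\le2N\Delta^2,\qquad |\langle\bar e,q\rangle|\le3\Delta\quad\text{for all }q\in\mathcal Q_\eta. \tag{12}$$

Let $\phi=\operatorname{sign}\bar e$ and $\bar\phi=\int_\Omega\phi$. The density $q=1+\eta(\phi-\bar\phi)/2$ belongs to $\mathcal Q_\eta$. Applying (12) to this density and to the uniform density, we obtain

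$$\|\bar e\|_1=\frac2\eta\langle\bar e,q-1\rangle+\bar\phi\langle\bar e,1\rangle\le\frac{15\Delta}\eta .$$

If $2N\Delta^2>c_0/(nh^p)$, then $\Delta^2>c_0\rho/2$. Otherwise Lemma A.2 applies, and $\Delta^2\ge c\eta^2b(h)/\ell^2\ge c\rho/\ell^2$. This proves (a).

**Part (b).** Split the sample into two halves. The first supplies a pilot fit $\tilde g\in\mathcal G_M$, and we put $d=g-\tilde g$, so that $|d|\le2B$. Let $\Pi$ be an orthogonal projection in $L^2(\Omega)$ whose range contains the constants and has an orthonormal basis $\phi_1,\dots,\phi_K$. From the second half $D_2$, of size $n_2\ge n/2$, define

$$\hat g=\tilde g+\sum_{r=1}^K\phi_r\,\frac1{n_2}\sum_{t\in D_2}\{y_t-\tilde g(x_t)\}\phi_r(x_t).$$

Condition on the first half. The error $e=\hat g-g$ has mean $\Pi d-d$, and $E\|e\|^2\le4B^2+K(4B^2+V)/n_2$. The variable $\langle e,q\rangle$ has mean $\langle\Pi d-d,q-1\rangle$ and variance at most $(4B^2+V)\|\Pi q\|^2/n_2$. Thus (5) gives

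$$E(\hat Y-\bar Y)^2\le C\Big\{\frac1n+\eta^2E\|d-\Pi d\|_1^2+\frac K{nN}\Big\}. \tag{13}$$

Our pilots come from the following construction. For any finite set $\Phi$ of functions with $L^2$ norm at most $v$, there is a pilot such that, with probability at least $1-1/n$,

$$\max_{\phi\in\Phi}|\langle d,\phi\rangle|\le Cv\{\log(n|\Phi|)/n\}^{1/2}. \tag{14}$$

Indeed, $y_t\phi(x_t)$ has mean $\langle g,\phi\rangle$ and variance at most $(B^2+V)v^2$. Formula A.2, with $\delta=1/(n|\Phi|)$, estimates all these means within a tolerance $\tau$ of the order in (14). Take the first member of a fixed countable dense subset of $\mathcal G_M$ whose inner products match all the estimates within $2\tau$, and take zero if there is none. If there are too few observations for Formula A.2, then (14) holds with $\tilde g=0$.

We now make four choices of $\Pi$ and $\tilde g$. When $1/h$ is an integer, the cells are the $h^{-p}$ cubes of side $h$ that partition $\Omega$.

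*Choice 1.* Let $\Pi$ average over cells, and take $\tilde g=0$. Every $a\in\mathcal A$ is a probability mixture of functions $\operatorname{sign}(u\cdot x-s)$ with $|u|=1$. For tanh units this follows because $(1+\tanh)/2$ is a distribution function, and for coordinates one takes $s$ uniform on $[-1,1]$. Cell averaging changes such a sign function only within distance $\sqrt p\,h$ of its hyperplane. Hence $\|a-\Pi a\|_1\le Ch$, and so $\|d-\Pi d\|_1^2\le Cb_1(h)$.

*Choice 2.* Keep this $\Pi$. Let $\Phi$ consist of the functions $a-\Pi a$, with $a$ in a $1/n$-net of $\mathcal A$ from Formula A.3. Then $\log|\Phi|\le C\ell$ and $\|a-\Pi a\|^2\le2\|a-\Pi a\|_1\le Ch$. The function $d$ is a combination of members of $\mathcal A$ with coefficients of absolute sum at most $2B$. On the event (14), therefore,

$$\|d-\Pi d\|^2=\langle d-\Pi d,d\rangle\le2B\sup_{a\in\mathcal A}|\langle d,a-\Pi a\rangle|\le C\{(h\ell/n)^{1/2}+1/n\}.$$

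It follows that $E\|d-\Pi d\|_1^2\le C\{b_2(h)\ell^{1/2}+1/n\}$.

*Choice 3.* Suppose that $M\le n$. Discretizing the units and output weights gives a $C/n$-net of $\mathcal G_M$ with log cardinality at most $CM\ell$. Let $\Phi$ consist of the normalized differences of distinct net points. Approximating both $g$ and $\tilde g$ by net points shows that $\|d\|\le\max_\Phi|\langle d,\phi\rangle|+C/n$. By (14),

$$E\|d\|^2\le CM\ell/n. \tag{15}$$

For $M>n$ this holds with $\tilde g=0$. Let $\Pi$ project onto the constants. Then $K=1$ and $E\|d-\Pi d\|_1^2\le CM\ell/n$.

*Choice 4.* Keep the pilot of Choice 3. Let $\Pi$ project onto the functions that are polynomials of degree at most $r_0=\lceil\log_2n\rceil+1$ on each cell. Then $K\le C(\ell/h)^p$.

Consider a unit $\tanh z$, where $z=\gamma\cdot x+\gamma_0$ and $\gamma\ne0$. Take a cell whose centre is at distance at least $2\sqrt p\,h$ from the hyperplane $z=0$, and let $z_0$ be the value of $z$ at that centre. On this cell, $|z-z_0|\le|z_0|/4$. The complex disc $|z-z_0|\le|z_0|/2$ lies in the region $|\operatorname{Im}z|\le|\operatorname{Re}z|$, where tanh has no poles and is bounded by 2. By Cauchy's estimates, the Taylor polynomial of degree $r_0$ approximates the unit on the cell within $2^{1-r_0}\le1/n$.

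The network $d$ has at most $2M$ hidden units. Outside a union of cells of volume at most $CMh$, it is therefore within $2B/n$ of a piecewise polynomial. Since $\Pi$ acts separately on each cell, the Cauchy-Schwarz inequality gives

$$\|d-\Pi d\|_1\le C(Mh)^{1/2}\|d\|+2B/n .$$

By (15), $E\|d-\Pi d\|_1^2\le C\{b_4(h)\ell+1/n\}$.

To finish, take $1/h=\lceil1/h_j\rceil$ in Choices $j=1,2$, and $1/h=\lceil1/(\ell h_4)\rceil$ in Choice 4. In each of these cases $K\le C(\ell^p+h_j^{-p})$, so $K/(nN)\le C(1/n+\rho_j)$. By (6) and (13), the four choices have mean squared errors at most $C/n$ plus, respectively,

$$C\rho_1,\qquad C\rho_2\ell^{1/2},\qquad C\rho_3\ell,\qquad C\rho_4\ell^2 .$$

This proves (b). $\square$

### Proof of Theorem 2.2

**Part (a).** For $w\in\mathbb R^n$ and a function $a$, put

$$I_w(a)=\sum_{t\le n}w_ta(x_t)-\frac1{N_u}\sum_{t>n}a(x_t),\qquad F(w,\lambda)=\sum_j\lambda_jI_w(a_j)^2+|w|^2 .$$

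In the working model, $F(w,\lambda)$ is the Bayes risk of $\sum_tw_ty_t$ for estimating $N_u^{-1}\sum_{t>n}g(x_t)$. The model is Gaussian, so the minimizing $w$ gives the posterior mean, and the minimum is the posterior variance.

The function $F$ is strictly convex and coercive in $w$, and linear in $\lambda$ on a simplex. By the minimax theorem, the weights $w$ belonging to a maximizing $\lambda$ are the unique minimizer of $\max_jI_w(a_j)^2+|w|^2$. Call the minimum $F^*$.

By the choice of the $a_j$, every $g\in\mathcal G_\infty$ satisfies

$$|I_w(g)|\le B\Big\{\max_j|I_w(a_j)|+\frac{1+n^{1/2}|w|}{n}\Big\}.$$

Conditioning on the frame therefore gives

$$E(\hat Y_F-\bar Y)^2\le E\{I_w(g)^2+V|w|^2\}+\frac VN\le(3B^2+V)EF^*+\frac{3B^2}{n^2}+\frac VN .$$

To bound $F^*$, use the comparison weights $w_t^\circ=q(x_t)/n$, for which $|w^\circ|^2\le4/n$. Both terms of $I_{w^\circ}(a)$ are empirical means with expectation $\langle a,q\rangle$. Formula A.3 gives $E\sup_aI_{w^\circ}(a)^2\le Cp/n$ with an absolute constant. Hence $EF^*\le Cp/n$, and (a) follows.

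**Part (b).** The upper bound is (a). For the lower bound, take $q=1$ and the constant functions $g_0=0$ and $g_1=Bn^{-1/2}$. Let an estimator have maximal mean squared error $\Delta^2$, and let $Z$ be that estimator minus $N^{-1}\sum_{t\le n}y_t$.

The unsampled disturbances are independent of $Z$, so $E_{g_j}\{Z-(1-f)g_j\}^2\le\Delta^2$ for $j=0,1$. Since $f\le1/2$, Formula A.1 yields

$$\tfrac12Bn^{-1/2}-2\Delta\le|E_{g_1}Z-E_{g_0}Z|\le C\Delta .$$

Thus $\Delta^2\ge c/n$. $\square$
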